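# INDEPENDENT SAMPLES AT THE UNKNOWN ROOT OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

A Robbins–Monro process approaches the root θ of a regression function but never observes the system at θ. We determine how many observations at θ its first $n$ runs are worth. There is an explicit constant $\rho_*>0$ such that, for every $\rho<\rho_*$, an on-line rule selects $\rho n$ responses whose joint law is within $o(1)$ in total variation of an i.i.d. sample at θ. No parametric model is assumed and the control process is not disturbed. In the classical scalar problem $\rho_*$ is the squared correlation between the response and its score. No sequential design attains a larger fraction in the local minimax sense, and we find the exact smallest error for every $\rho<1$. Under polynomial smoothness, and with a vanishing fraction of extra runs, one can select an infinite subsequence of density $\rho<\rho_*$ that eventually coincides with an i.i.d. sequence.

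*Key words and phrases.* Stochastic approximation, conditional quantile, total variation, comparison of experiments, rejection sampling, sequential design.

## 1. Introduction.

Let a system run at the setting $x\in\mathbb R^d$ return a response $Z$ with unknown law $P_x$ on a standard Borel space. A known function turns the response into a feedback $G(x,Z)\in\mathbb R^d$, whose mean $m(x)$ vanishes at an unknown point θ. The Robbins–Monro (RM) (1951) recursion is

$$X_{n+1}=X_n-\frac cn Y_n,\qquad Y_n=G(X_n,Z_n),\tag{1}$$

where $Z_n$ has law $P_{X_n}$ given the past. We call the case $d=1$, $G(x,z)=z$ the classical model. The general form includes stochastic gradient methods whose data react to the current decision [Perdomo et al. (2020)].

Mukerjee (1992) raised the problem of learning $P=P_\theta$, the distribution of the output of the correctly adjusted system. He proved that a quantile of the last $k$ responses obeys the central limit theorem for $k$ independent observations from $P$, for windows as long as $k=o(n/\log\log n)$. He noted that this falls just short of what would hold if every run were made at θ. The independent variables in his representation are constructed from the unknown laws and cannot be observed.

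Later work gives efficient inference for θ itself; see Polyak and Juditsky (1992), Yu, Banerjee and Ritov (2025) and, for local minimax optimality with decision-dependent data, Cutler, Díaz and Drusvyatskiy (2022). Christensen, Stoltenberg and Hjort (2023) treat parametric likelihoods under the RM design. These are limit theorems for finite-dimensional estimators. We ask for an observable sample of size $k$ that no test can distinguish from $k$ independent draws from $P$. Every method for independent data can then be applied to it unchanged.

Three things suggest that $k=o(n)$ is the most one could hope for.

1. The root can be located only to within order $n^{-1/2}$, and a sample of size proportional to $n$ detects an error of that order.
2. There is no parametric model from which to simulate.
3. Feedback makes the responses dependent, visibly so in a window of length proportional to $n$.

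Nevertheless a positive fraction is attainable. We find the best fraction, and the exact error beyond it, over all sequential designs. To our knowledge even the existence of a positive fraction is new outside special models.

The idea is to make the error in the setting unpredictable from the responses already selected, although it is not negligible. The simplest instance is familiar from Schalkwijk and Kailath (1966). If $Y=x-\theta+\epsilon$ with normal errors and $c=1$, then the responses $Y_{i+1}=\epsilon_{i+1}-\bar\epsilon_i$ are independent. Drifts that are invisible in the filtration of the observed process also occur in insider trading [Back (1992); Föllmer, Wu and Yor (1999)], and Lemma 5 is a non-Gaussian construction of that kind. We implement the required feedback by rejecting a few responses. On-line thinning is used for a different purpose by Dwivedi et al. (2019).

Valuing observations through total variation follows Le Cam (1974). The nearest recent work is the sample amplification of Axelrod et al. (2024), where the input is already i.i.d. from the target. Shuffling, and errors given by a distance between two normal laws, appear there too.

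## 2. Main results and proofs.

Write $P\Phi=\int\Phi\,dP$, $g=G(\theta,\cdot)$ and $u=x-\theta$. The symbol $\|\cdot\|$ denotes the norm of $L^2(P)$, and also the $L^2$ norm for square roots of measures. We assume the following.

C1. Near θ, the map $x\mapsto P_x$ is continuous in total variation, $G(x,z)$ is continuous in $x$, and $P_x|G(x',\cdot)|^{2+\kappa}$ is bounded in $(x,x')$ for some $0<\kappa\le1$. The matrix $P(gg^T)$ is nonsingular.

C2. $m(x)=Au+o(|u|)$, the eigenvalues of $cA$ have real parts above $1/2$, and $X_n\to\theta$ a.s.

C3. There is a score $s\in L^2(P)^d$, with $Ps=0$, such that $\|\sqrt{dP_x}-(1+\frac12u^Ts)\sqrt{dP}\|=o(|u|)$.

Put $\psi=A^{-1}g$ and define, on the centered functions in $L^2(P)$,

$$Dh=h-s^TP(\psi h).$$

Let $\mathcal T$ be the span of the coordinates of $s$ and ψ, and let $r\le2d$ be its dimension. Both $D$ and $D^*$ map $\mathcal T$ into itself and fix its orthogonal complement. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $DD^*$ on $\mathcal T$, and set

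$$\rho_*=\frac1{\max(1,\lambda_1)},\qquad \Psi(\rho)=d_{TV}\Big(N(0,I_r),\,N\big(0,\operatorname{diag}\{\max(1,\rho\lambda_j)\}\big)\Big).$$

For $\rho<1$, we have $\Psi(\rho)=0$ exactly when $\rho\le\rho_*$.

When $d=1$, a $2\times2$ calculation gives $\rho_*=4\{b+\sqrt{b^2+4(1-a)}\}^{-2}$, where $a=P(s\psi)$ and $b=\|s\|\,\|\psi\|$. In the classical model $a=1$. With $\sigma^2$ the variance of $P$ and $\mathcal I=Ps^2$, we obtain

$$\rho_*=\frac{m'(\theta)^2}{\sigma^2\mathcal I}.$$

For additive normal, logistic and Laplace errors this equals $1$, $9/\pi^2$ and $1/2$, respectively.

A *sampler* is any randomized rule that chooses $n$ settings sequentially and reports $k$ points $Z_1^*,\dots,Z_k^*$. A sampler might simply guess $P$, so it must be judged over neighboring models, as an estimator is. Let $\mathcal H$ be the set of bounded $h$ with $Ph=0$. Fix a smooth, compactly supported function $\chi:\mathbb R^d\to[0,1]$ equal to 1 near 0. Put $\chi_n(x)=\chi(u\log n)$ and

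$$P_x^{n,h}=\{1+n^{-1/2}\chi_n(x)(h-P_xh)\}P_x .$$

By C1 and C2, $\sqrt n$ times the perturbed regression function at $\theta+v/\sqrt n$ is continuous in $v$ and tends to $Av+P(gh)$ uniformly on compact sets. Brouwer's theorem shows that it has a root. A root $\theta_{n,h}$ nearest to θ satisfies

$$\theta_{n,h}=\theta-n^{-1/2}P(\psi h)+o(n^{-1/2}).\tag{2}$$

By C3, uniformly for $|u|\le2n^{-1/3}$,

$$\sqrt{dP^{n,h}_x}=\big(1+\tfrac12u^Ts+\tfrac12n^{-1/2}h\big)\sqrt{dP}+o(|u|+n^{-1/2}).\tag{3}$$

Hence the perturbed law $Q_{n,h}$ at $\theta_{n,h}$ approaches $P$ with score $Dh$. The error of a sampler is

$$\varepsilon_n(h)=d_{TV}\big(\mathcal L_{n,h}(Z_1^*,\dots,Z_k^*),\,Q_{n,h}^k\big).$$

The case $h=0$ is the given model.

**THEOREM 1.** *Assume* C1–C3 *and let $k/n\to\rho\in(0,\rho_*)$. There is a rule, depending only on $n$, $k$ and $G$, that observes* (1) *and accepts or rejects each of its last $k+\lceil3n^{2/3}\rceil$ responses on arrival. It accepts exactly $k$ of them, and in their original order they satisfy $\varepsilon_n(h)\to0$ for every $h\in\mathcal H$. If the last $k$ settings may be chosen freely, the same can be achieved with the last $k$ responses and no rejections.*

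**THEOREM 2.** *Assume* C1–C3 *and let $k/n\to\rho\in(0,1)$.*

(i) *For every sequence of samplers, whatever their designs,*

$$\sup_{\mathcal H_0\subset\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H_0}\varepsilon_n(h)\ge\Psi(\rho).$$

(ii) *There are samplers indexed by $\gamma\in(0,1)$, not depending on the model, that select $k$ responses of* (1) *and list them in random order. For these, $\lim_n\varepsilon_n(h)$ exists, is the same for all $h$, and tends to $\Psi(\rho)$ as $\gamma\to0$.*

Fix nested partitions $\Pi_l$ of the response space that generate its σ-field, with $\Pi_l$ having at most $l$ cells. The next theorem needs rates in the assumptions.

C4. For some $\kappa>0$, the remainders in C2 and C3 are $O(|u|^{1+\kappa})$, $\|G(x,\cdot)-g\|=O(|u|^\kappa)$, $P|s|^{2+\kappa}<\infty$ and $\|s-P(s\mid\Pi_l)\|=O(l^{-\kappa})$.

**THEOREM 3.** *Assume* C1–C4 *and let $0<\rho<\rho_*$. There is an on-line rule, depending only on ρ, $G$ and the partitions, that selects a subsequence $Z_1^*,Z_2^*,\dots$ of asymptotic density ρ from the responses of* (1) *such that*

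$$d_{TV}\big(\mathcal L(Z_j^*,Z_{j+1}^*,\dots),\,P^\infty\big)\to0\qquad\text{as }j\to\infty.$$

*By time $n$ it makes $O(\sqrt n\log n)$ extra runs, which do not enter* (1).

By the maximal coupling theorem [Goldstein (1979)], the conclusion is equivalent to the existence of an i.i.d. sequence with law $P$ that a.s. agrees with $(Z_j^*)$ from some index on.

We now describe the rule of Theorem 1. Let $T$ be the column $(s,\psi)\in\mathbb R^{2d}$, and let $E_1,E_2$ be the coordinate projections with $s=E_1T$ and $\psi=E_2T$. Put

$$n_1=\lfloor\sqrt n\rfloor,\qquad n_0=n-n_1-k-\lceil3n^{2/3}\rceil,\qquad l=\lceil(\log n)^{1/5}\rceil,$$

and define

$$J=P(TT^T),\qquad B=JE_1^T,\qquad M=I-BE_2,\qquad N=I-JE_2^TE_1,$$

$$H_j=E_2\{(n_0+j)I-jNM\}^{-1}.$$

A hat on $B$, $M$, $N$ or $H_j$ means that $J$ is replaced by the estimate $\hat J$ below. Write $[v]_a$ for the projection of $v$ onto the ball of radius $a$. Undefined ratios and inverses are set to zero.

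*Training.* From the first $n_1$ runs form the least squares weights

$$a_i=\Big\{\sum_j(X_j-\bar X)(X_j-\bar X)^T\Big\}^{-1}(X_i-\bar X).$$

For $U\in\Pi_l$, let $\hat p(U)$ be the empirical frequency of $U$ and let $\hat b(U)=\sum a_i1_U(Z_i)$. Define

$$\hat A=\sum Y_ia_i^T,\qquad \hat s=[\hat b(U)/\hat p(U)]_l\ \text{ on }U,\qquad \hat\psi=[\hat A^{-1}G(X_{n_1},\cdot)]_l,\qquad \hat T=(\hat s,\hat\psi).$$

*Pilot.* With bars now denoting averages over the next $n_0$ runs, put

$$\hat J=\overline{\hat T\hat T^T},\qquad \hat\theta_0=\bar X-\hat A^{-1}\bar Y,\qquad R_0=\overline{\hat T}-\hat B\bar X.$$

*Window.* The remaining runs form the window. After $j\ge0$ acceptances compute

$$R_j=\frac{n_0R_0+\sum_{i\le j}\{\hat T(Z_i^*)-\hat Bx_i\}}{n_0+j},\qquad \hat\theta_j=\hat\theta_0-E_2(R_j-R_0),\tag{4}$$

$$x_{j+1}=\hat\theta_j+\hat H_j\hat N\sum_{i\le j}\{\hat T(Z_i^*)-R_j-\hat B\hat\theta_j\}.\tag{5}$$

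Here $x_j$ is the setting at which we would like the $j$th selected response to be generated. While that response is being sought, a response $z$ obtained at $X_i$ is accepted with probability

$$q_i(z)=1-n^{-1/3}+\big[\hat s(z)^T(x_j-X_i)+w_j^T\hat T(z)\big]_{n^{-1/3}}.\tag{6}$$

We take $w_j=0$ except in Theorem 2(ii). Once $\lceil3n^{2/3}\rceil$ responses have been rejected, all further ones are accepted. We stop after $k$ acceptances. If the settings are free, we instead make the last $k$ runs at $x_1,\dots,x_k$ and keep every response.

The proofs rest on five lemmas. Constants $C$ may depend on the model, $h$, ρ and γ, and $n$ is taken large. We put $u_i=X_i-\theta$. Squaring the expansion in C3 gives

$$P_x=(1+u^Ts+\varrho_x)P+\mu_x,\tag{7}$$

where $\|\varrho_x\|=o(|u|)$ and $\mu_x=(\sqrt{dP_x}-\sqrt{dP})^2$ has mass $O(|u|^2)$.

The first lemma is of a standard type; compare Lai and Robbins (1981) and Pelletier (1998).

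**LEMMA 1.** (i) *The settings can be altered, without anticipation and on an event of arbitrarily small probability, so that for all large ν they lie in a prescribed neighborhood of θ and*

$$E\max_{\nu\le i\le2\nu}|u_i|^2\le C/\nu.$$

*Consequently $u_i=O(i^{-3/8})$ a.s., $\sum_{i\le n}|u_i|=O_P(\sqrt n)$ and $\sum_{i\le n}|u_i|^2=O_P(\log n)$.*

(ii) *The matrix $(\log n)^{-1}\sum_{i\le n}(X_i-\bar X)(X_i-\bar X)^T$ has a positive definite limit in probability.*

PROOF. By Lyapunov's theorem there is an inner product with $\langle u,cAu\rangle_*\ge a|u|_*^2$ for some $a>1/2$. Fix a small ball around θ and a large time. At the first later exit from the ball, replace that setting and all subsequent ones by θ. Since $X_n\to\theta$, this happens with small probability. For some $a'>1$ the altered process satisfies

$$E|u_{i+1}|_*^2\le(1-a'/i)E|u_i|_*^2+C/i^2.$$

Thus $E|u_i|^2=O(1/i)$. Summing (1) and using Doob's inequality gives the maximal bound. The consequences follow from Markov's inequality and the Borel–Cantelli lemma along dyadic blocks.

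For (ii), let $\Sigma_n=\sum_{i\le n}u_iu_i^T$ and sum the identity

$$iu_{i+1}u_{i+1}^T-(i-1)u_iu_i^T=u_iu_i^T-c(u_iY_i^T+Y_iu_i^T)+c^2Y_iY_i^T/i.$$

The left side sums to $O_P(1)$. By (i), $\sum\{Y_i-m(X_i)\}u_i^T=O_P(\sqrt{\log n})$ and $\sum\{m(X_i)-Au_i\}u_i^T=o_P(\log n)$.

By C1, the conditional mean of $Y_iY_i^T$ tends to $P(gg^T)$. The martingale part of $\sum Y_iY_i^T/i$ converges, since its conditional moments of order $1+\kappa/2$ are summable. Therefore

$$(cA-\tfrac12I)\Sigma_n+\Sigma_n(cA-\tfrac12I)^T=\{c^2P(gg^T)+o_P(1)\}\log n.$$

This Lyapunov operator has an inverse that preserves positive definiteness. Centering at $\bar X$ changes $\Sigma_n$ by only $O_P(1)$. □

**LEMMA 2.** *In the given model, $|\hat A-A|+\|\hat T-T\|\to0$ in probability.*

PROOF. We have $\sum a_i=0$, $\sum a_iu_i^T=I$ and $\sum|a_i|^2=O_P(1/\log n)$. The estimates in the last proof then give $\hat A\to A$. By C1, $\|G(x,\cdot)-g\|\to0$ as $x\to\theta$. Since $[\cdot]_l$ is a contraction, $\|\hat\psi-\psi\|\to0$.

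Let $\bar s=P(s+\sum a_i\varrho_{X_i}\mid\Pi_l)$. The Cauchy–Schwarz inequality and martingale convergence give $\|\bar s-s\|\to0$. By (7), $\hat b(U)=P(\bar s1_U)+e(U)$, where

$$e(U)=\sum a_i\mu_{X_i}(U)+\sum a_i\{1_U(Z_i)-P_{X_i}(U)\}.$$

Use $\sum|u_i|^4<\infty$ in the first sum. In the second, write $X_i-\bar X=u_i-\bar u$ and bound the two resulting martingales in $L^2$. This gives $\sum_U|e(U)|=O_P(l/\sqrt{\log n})$. Similarly $\sum_U|\hat p(U)-P(U)|=O_P(l/\sqrt{n_1})$.

The function $p[b/p]_l=[b]_{lp}$ is $l$-Lipschitz in $p$ and 1-Lipschitz in $b$. Hence, on each cell,

$$P(U)\,|\hat s-[\bar s]_l|\le2l|\hat p(U)-P(U)|+|e(U)|.$$

It follows that

$$\|\hat s-[\bar s]_l\|^2\le4l^2\sum_U|\hat p(U)-P(U)|+2l\sum_U|e(U)|=o_P(1).\tag{8}$$

Finally, $\|[\bar s]_l-s\|\le\|\bar s-s\|+\|[s]_l-s\|\to0$. □

Fix $h$, and abbreviate $\theta'=\theta_{n,h}$ and $Q=Q_{n,h}$. Let $\varphi$ be a column of orthonormal eigenfunctions of $DD^*$ belonging to $\lambda_1,\dots,\lambda_r$. Write $T=\Lambda\varphi$, so that $\Lambda$ has rank $r$ and $J=\Lambda\Lambda^T$. In this basis $D$ is the matrix

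$$D=I-\Delta,\qquad\Delta=\Lambda^TE_1^TE_2\Lambda,\qquad\text{and}\qquad M\Lambda=\Lambda D,\quad N\Lambda=\Lambda D^T.\tag{9}$$

Truncate $\varphi$ at $n^{1/50}$, then center and orthonormalize it under $Q$. The result $\varphi_n$ satisfies $|\varphi_n|\le Cn^{1/50}$ and $\|\varphi_n-\varphi\|\to0$. Put

$$t=\Lambda\varphi_n,\qquad\omega_j=R_j+\hat B\theta'-Q\hat T,\qquad\delta=\hat\theta_0-\theta'+E_2\omega_0.$$

The *preliminary data* consist of everything observed before the window, together with auxiliary random variables generated at that time.

**LEMMA 3.** *In the model indexed by $h$, there are numbers $n^{-1/20}\le\eta=\eta_n\to0$ and a preliminary variable $\zeta_0\sim N(0,n_0I_r)$ with the following properties.*

(a) *For $|x-\theta'|\le n^{-1/3}$,*

$$\big\|\sqrt{dP_x^{n,h}}-\{1+\tfrac12(x-\theta')^TE_1t\}\sqrt{dQ}\big\|\le\eta(|x-\theta'|+n^{-1/2}).$$

(b) *With probability at least $1-\eta$,*

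$$(Q|\hat T-t|^2)^{1/2}+|\hat J-J|+\sqrt n|\delta|+n^{-1/2}|n_0\omega_0-\Lambda\zeta_0|\le\eta.$$

PROOF. For (a), subtract (3) at $\theta'$ from (3) at $x$, and note that $\|E_1t\sqrt{dQ}-s\sqrt{dP}\|\to0$.

For (b), first take $h=0$. Couple each pilot response with a variable $Z_i'\sim P$, independent of the past, so that they differ with conditional probability $O(|u_i|)$. Lemmas 1 and 2 and the bound $|\hat T|\le2l$ give $\hat J\to J$. With sums over the pilot,

$$n_0\omega_0-\sum T(Z_i')=\sum\{\hat T(Z_i)-P_{X_i}\hat T-T(Z_i')\}+\sum\{P_{X_i}\hat T-P\hat T-\hat Bu_i\}.\tag{10}$$

The first sum on the right is a martingale with conditional variances $O(\|\hat T-T\|^2+l^2|u_i|)$. By (7), the terms of the second are

$$O\big\{(\|\hat T-T\|+|\hat J-J|)|u_i|+\|\hat T\|\,\|\varrho_{X_i}\|+l|u_i|^2\big\}.$$

Likewise,

$$\begin{aligned}n_0(\hat\theta_0-\theta)+\sum\psi(Z_i')={}&\sum\{u_i-\hat A^{-1}m(X_i)\}+(A^{-1}-\hat A^{-1})\sum g(Z_i')\\&-\hat A^{-1}\sum\{Y_i-m(X_i)-g(Z_i')\}.\end{aligned}\tag{11}$$

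By Hölder's inequality, the last martingale has conditional variances $O(\|G(X_i,\cdot)-g\|^2+|u_i|^{\kappa/(2+\kappa)})$. Both (10) and (11) are therefore $o_P(\sqrt n)$. Hence $\sqrt n\,\delta\to0$ in probability and $\sqrt{n_0}\,\omega_0\Rightarrow N(0,J)$.

For general $h$, the log likelihood ratio of the training and pilot data is

$$n^{-1/2}\sum h(Z_i')-\frac{n_0}{2n}Ph^2+o_P(1).$$

So the models are contiguous. The same expansion over all $n$ runs gives contiguity for the whole RM process.

Put $\tau=P(Th)$. By (2) and (3),

$$\sqrt n(\theta'-\theta)\to-E_2\tau,\qquad\sqrt n(Q-P)\hat T\to P(T\,Dh)=M\tau.$$

Replacing $(\theta,P)$ by $(\theta',Q)$ thus changes $\sqrt n\,\omega_0$ by $-\tau+o_P(1)$ and $\sqrt n\,\delta$ by $o_P(1)$. By Le Cam's third lemma, the change of measure shifts the limit of $\sqrt n\,\omega_0$ by $+\tau$. Thus $\sqrt{n_0}\,\omega_0\Rightarrow N(0,J)$ again.

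Strassen's (1965) coupling theorem now supplies $\zeta_0$. Since $d_{TV}(Q,P)=O(n^{-1/2})$, we also have $Q|\hat T-t|^2\to0$. It remains to let η decrease slowly enough. □

Put $K=\eta^{-1/2}$. Let $\pi_n$ be the probability that $|X_i-\theta'|>K/\sqrt n$ for some run in the window. Lemma 1 and contiguity give $\pi_n\to0$.

Suppose that $x_j$, $w_j$ and $\beta_j\in\mathbb R^r$ are functions of the preliminary data and $Z_1^*,\dots,Z_{j-1}^*$, with $|\beta_j|\le Cn^{-1/3}$. The *ideal law* keeps the distribution of the preliminary data and gives $Z_j^*$ the conditional law $(1+\beta_j^T\varphi_n)Q$.

**LEMMA 4.** *Fix $C_0$, and let $\mathcal B_j$ be the event*

$$|x_j-\theta'|+|w_j|\le\frac{C_0K}{\sqrt n},\qquad\big|\Lambda^T\{E_1^T(x_j-\theta')+w_j\}-\beta_j\big|\le\frac{C_0\eta K}{\sqrt n}.$$

*Under rule* (6), *the joint law of the preliminary data and the accepted responses differs from the ideal law in total variation by at most*

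$$C\eta^{1/2}+\pi_n+\Pr{}_{\rm ideal}(\text{some }\mathcal B_j\text{ fails}).$$

PROOF. Realize the ideal law run by run. Accept with the actual overall probability $P^{n,h}_{X_i}q_i$. On acceptance draw the response from $(1+\beta_j^T\varphi_n)Q$. On rejection draw it from its actual conditional law. In either case continue (1).

Let $\mathcal A_i$ be the event that the bound in Lemma 3(b) holds, that $|X_i-\theta'|\le K/\sqrt n$, and that the quota of rejections is not exhausted. Each rejection probability is at most $2n^{-1/3}$. So in the actual process some $\mathcal A_i$ fails with probability at most $\eta+\pi_n+O(n^{-2/3})$.

On $\mathcal A_i\cap\mathcal B_j$, the expression inside the brackets in (6) is uniformly $O(n^{-0.45})$, and the truncation is inactive. Expanding the square root and using Lemma 3, we get

$$\Big(\frac{q_i\,dP^{n,h}_{X_i}}{1-n^{-1/3}}\Big)^{1/2}=\Big(1+\tfrac12\{E_1^T(x_j-\theta')+w_j\}^Tt\Big)\sqrt{dQ}+O\Big(\frac{\eta K}{\sqrt n}\Big).$$

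The setting $X_i$ has cancelled. The right side is within $O(\eta K/\sqrt n)$ of the unit vector $\{(1+\beta_j^T\varphi_n)dQ\}^{1/2}$, and normalizing the left side at most doubles the distance. The two transition kernels therefore have Hellinger affinity at least $1-C\eta/n$.

Kill both processes just before the first run at which $\mathcal A_i$ or $\mathcal B_j$ fails. By backward induction the killed laws have affinity at least $1-C\eta$, and hence distance at most $C\eta^{1/2}$. For any event, its actual probability exceeds its ideal probability by at most this distance, plus the actual probability of killing by some $\mathcal A_i$, plus the ideal probability of killing by some $\mathcal B_j$. □

The next lemma is the central step. Each $\beta_j$ in it is of order $n^{-1/2}$, so the responses are in general far from i.i.d. when $\zeta_0$ is known. They become i.i.d. when $\zeta_0$ is integrated out.

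Let $\rho<\rho_*$. Then

$$\Gamma_j=(n_0+j)I-jD^TD\ \ge\ C^{-1}nI,\qquad0\le j\le k.\tag{12}$$

This is the step that requires $\rho<\rho_*$. With $f_j=\varphi_n(Z_j^*)$, define

$$v_j=\Gamma_j^{-1}\zeta_j,\qquad\zeta_{j+1}=\zeta_j+\Delta v_j+\Delta^Tf_{j+1},\qquad\beta_{j+1}=-\Delta v_j\,1\{|v_j|\le n^{-1/3}\}.\tag{13}$$

**LEMMA 5.** *Under the ideal law given by* (13),

$$d_{TV}\big(\mathcal L(Z_1^*,\dots,Z_k^*),Q^k\big)\le Cn^{-1/10}.$$

*Moreover, let $E_0$ denote expectation given the preliminary data, and let Φ be a function determined by those data with $Q\Phi=0$. Then*

$$E_0\max_j|\zeta_j|^2\le C(n+|\zeta_0|^2),\qquad E_0\max_j\Big|\sum_{i\le j}\Phi(Z_i^*)\Big|^2\le C(n+|\zeta_0|^2)\,Q|\Phi|^2.\tag{14}$$

PROOF. The conditional mean of $\Phi(Z_{j+1}^*)$ has norm at most $Cn^{-1}|\zeta_j|(Q|\Phi|^2)^{1/2}$. Its conditional second moment is at most $2Q|\Phi|^2$. Doob's and Gronwall's inequalities, applied with $\Phi=\varphi_n$, give the first bound in (14). Doob's inequality then gives the second.

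Let $p_j$ be the density of $N(0,\Gamma_j)$. The ideal law of $(\zeta_0,Z_1^*,\dots,Z_k^*)$ has density $L=\prod_j(1+\beta_j^Tf_j)$ with respect to $N(0,\Gamma_0)\otimes Q^k$. Compare it with

$$L^\circ=\frac{p_k(\zeta_k)}{p_0(\zeta_0)}\prod_{j<k}\det(I+\Delta\Gamma_j^{-1}).$$

For fixed responses, $\zeta_0\mapsto\zeta_k$ is an affine bijection whose Jacobian is the displayed product. Thus $\int L^\circ p_0\,d\zeta_0=1$ for every value of the responses. So $L^\circ$ is a probability density under which the responses have exactly the law $Q^k$.

By (14), $\max_j|\zeta_j|\le n^{11/20}$ outside an event of ideal probability $O(n^{-1/10})$. Work on this event, where $|v_j|\le Cn^{-9/20}$ and the indicator in (13) equals 1. Write $v=v_j$, $f=f_{j+1}$ and $\Gamma=\Gamma_j$. Since $\Gamma_{j+1}-\Gamma_j=\Delta+\Delta^T-\Delta^T\Delta$, Taylor expansion gives

$$\zeta_{j+1}^T\Gamma_{j+1}^{-1}\zeta_{j+1}-\zeta_j^T\Gamma^{-1}\zeta_j=2(\Delta v)^Tf+|\Delta v|^2+f^T\Delta\Gamma^{-1}\Delta^Tf+O(n^{-6/5}),$$

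$$\log\det(I+\Delta\Gamma^{-1})-\tfrac12\log\det(\Gamma_{j+1}\Gamma^{-1})=\tfrac12\operatorname{tr}(\Delta\Gamma^{-1}\Delta^T)+O(n^{-2}),$$

$$\log(1+\beta_{j+1}^Tf)=-(\Delta v)^Tf-\tfrac12\{(\Delta v)^Tf\}^2+O(n^{-6/5}).$$

The linear terms cancel. With $\Omega_j=\Delta(v_jv_j^T-\Gamma_j^{-1})\Delta^T=O(n^{-9/10})$, we obtain

$$\log\frac{L^\circ}{L}=\frac12\sum_{j<k}\operatorname{tr}\{\Omega_j(f_{j+1}f_{j+1}^T-I)\}+O(n^{-1/5}).$$

Stop the sum when $|\zeta_j|$ first exceeds $n^{11/20}$. Its terms are $O(n^{-4/5})$. Since $Q(\varphi_n\varphi_n^T)=I$, their conditional means are $O(n^{-13/10})$. By Chebyshev's inequality, $|\log(L^\circ/L)|\le Cn^{-1/5}$ outside an event of ideal probability $O(n^{-1/10})$. The distance between the two laws is $E_{\rm ideal}(1-L^\circ/L)_+$, which is therefore $O(n^{-1/10})$. □

PROOF OF THEOREM 1. Put

$$\hat S_j=\sum_{i\le j}\{\hat T(Z_i^*)-Q\hat T\},\qquad S_j=\sum_{i\le j}t(Z_i^*),\qquad y_j=x_j-\theta'.$$

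From (4),

$$\begin{gathered}(n_0+j)\omega_j=n_0\omega_0+\hat S_j-\hat B\sum_{i\le j}y_i,\\ \hat\theta_j-\theta'=\delta-E_2\omega_j,\qquad R_j+\hat B\hat\theta_j-Q\hat T=\hat M\omega_j+\hat B\delta.\end{gathered}\tag{15}$$

Substitute in (5) and use $E_2+j\hat H_j\hat N\hat M=(n_0+j)\hat H_j$. This yields

$$y_{j+1}=-\hat H_j\Big\{n_0\omega_0+(I-\hat N)\hat S_j-\hat B\sum_{i\le j}y_i\Big\}+(I-j\hat H_j\hat N\hat B)\delta.\tag{16}$$

By (9), $H_j\Lambda=E_2\Lambda\Gamma_j^{-1}$. So by (13) the vectors $y_{j+1}^\circ=-E_2\Lambda v_j$ satisfy $\Lambda^TE_1^Ty^\circ_{j+1}=-\Delta v_j$ and

$$y_{j+1}^\circ=-H_j\Big\{\Lambda\zeta_0+(I-N)S_j-B\sum_{i\le j}y_i^\circ\Big\}.\tag{17}$$

The matrix $NM$ acts as $D^TD$ on the range of Λ and as the identity modulo that range. Its eigenvalues therefore lie in $\{1,\lambda_1,\dots,\lambda_r\}$, even when $J$ is singular. As $\rho<\rho_*$, we have $|H_j|\le C/n$. On the event in Lemma 3(b) the inverse defining $\hat H_j$ exists and $|\hat H_j-H_j|\le C\eta/n$.

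By (14), with ideal probability $1-O(\eta)$ that event occurs together with

$$\max_j(|\zeta_j|+|S_j|)\le K\sqrt n,\qquad\max_j|\hat S_j-S_j|\le\eta K\sqrt n.$$

Then $|y_j^\circ|\le CK/\sqrt n$, and subtracting (17) from (16) gives

$$|y_{j+1}-y_{j+1}^\circ|\le\frac{C\eta K}{\sqrt n}+\frac Cn\sum_{i\le j}|y_i-y_i^\circ|.$$

Gronwall's inequality shows that every $\mathcal B_j$ holds if $C_0$ is large. Lemmas 4 and 5 now give

$$\varepsilon_n(h)\le C\eta^{1/2}+\pi_n\to0.\tag{18}$$

When the runs are made at the $x_j$, the proof of Lemma 4 applies with $q_i=1$. The term $\pi_n$ is then absent, because $\mathcal B_j$ controls the setting. □

PROOF OF THEOREM 2(i). Let $r'$ be the number of $j$ with $\rho\lambda_j>1$. We may suppose $r'\ge1$. Let $\varphi'$ consist of the first $r'$ coordinates of $\varphi$. Take an orthonormal column $\mathbf h$ of $r'$ functions in $\mathcal H$, and consider $h=\tau^T\mathbf h$ for $\tau\in\mathbb R^{r'}$.

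The information about τ depends on the design. To remove this dependence, supply at run $i$ an additional, conditionally independent observation

$$V_i\sim N\big(n^{-1/2}\{1-\chi_n(X_i)^2\}^{1/2}\tau,\ I\big),$$

which the sampler may ignore. Under $\tau=0$, the martingale differences

$$\xi_i=\chi_n(X_i)\{\mathbf h(Z_i)-P_{X_i}\mathbf h\}+\{1-\chi_n(X_i)^2\}^{1/2}V_i$$

have bounded fourth moments and conditional covariance $I+o(1)$, uniformly in $X_i$. The design cancels from the likelihood ratio, whose logarithm is

$$n^{-1/2}\tau^T\sum\xi_i-\tfrac12|\tau|^2+o_P(1).$$

By the martingale central limit theorem, the enlarged experiments are locally asymptotically normal with identity information.

We use the local asymptotic minimax theorem for such experiments [van der Vaart and Wellner (1996), Theorem 3.11.5]. For any statistics $U_n$, matrix $F$ and closed convex symmetric set $\mathcal C$, it gives

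$$\sup_{\mathcal S\text{ finite}}\liminf_n\max_{\tau\in\mathcal S}\Pr{}_\tau(U_n-F\tau\notin\mathcal C)\ge N(0,FF^T)(\mathcal C^c).$$

Take $U_n=k^{-1/2}\sum\varphi'(Z_j^*)$ and $F=\sqrt\rho\,P\{(D^*\varphi')\mathbf h^T\}$. Under the target law $Q_{n,h}^k$, Le Cam's third lemma gives $U_n-F\tau\Rightarrow N(0,I)$. Let $\mathcal C$ be the ellipsoid on which the density of $N(0,I)$ is at least that of $N(0,\operatorname{diag}(\rho\lambda_j)_{j\le r'})$. The left side in (i) is then at least

$$N(0,FF^T)(\mathcal C^c)-N(0,I)(\mathcal C^c).$$

Let $\mathbf h$ approach the orthonormal system $(D^*\varphi_j/\sqrt{\lambda_j})_{j\le r'}$. Then $FF^T\to\operatorname{diag}(\rho\lambda_j)$, and the difference tends to $\Psi(\rho)$. □

PROOF OF THEOREM 2(ii). Keep the training and pilot stages. Let $k_2=\lfloor\gamma k\rfloor$ and $k_1=k-k_2$. Draw $V\sim N(0,I_{2d})$ independently and put

$$\hat D=I-\hat J^{1/2}E_1^TE_2\hat J^{1/2},\qquad\Xi=\hat J^{1/2}(I-\rho\hat D\hat D^T)_+^{1/2}V.$$

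Use (4) and (6) with $x_j=\hat\theta_0$ for all $j$. Take $w_j=0$ for $j\le k_1$, and afterwards

$$w_j=k_2^{-1}(\hat J+\gamma I)^{-1}\Big[\sqrt k\,\Xi-\sum_{i\le k_1}\{\hat T(Z_i^*)-R_{k_1}-\hat B\hat\theta_{k_1}\}\Big].$$

Finally permute the accepted responses uniformly at random.

Write $\Lambda=J^{1/2}O$, where $O^TO=I_r$ and $J^{1/2}=\Lambda O^T$. Then $\hat D\to I-O\Delta O^T$. Hence $\Xi=\Lambda V'+o_P(1)$, where $V'$ is a fixed linear function of $V$ with covariance $(I-\rho DD^T)_+$.

In Lemma 4 take $\beta_j=\Lambda^T\{E_1^T(x_j-\theta')+w_j\}$, replaced by zero if its norm exceeds $n^{-1/3}$. Let $L_n$ be the density of the ideal law with respect to the reference law under which the responses are i.i.d. from $Q$ and independent of the preliminary data. Put

$$\rho_0=1-\rho,\qquad\rho_1=(1-\gamma)\rho,\qquad\rho_2=\gamma\rho,\qquad W_0=(\rho_0/n_0)^{1/2}\zeta_0.$$

Let $U_1,U_2$ be the sums of $n^{-1/2}\varphi_n(Z_j^*)$ over the two blocks. Under the reference law, (15) and Lemma 3 show that $\sqrt n\beta_j=b_i+o_P(1)$ on block $i$, where $b_1=-\Delta W_0/\rho_0$ and

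$$b_2=b_1+\rho_2^{-1}\Lambda^T(J+\gamma I)^{-1}\Lambda\Big\{\sqrt\rho\,V'-U_1+\rho_1D\,\frac{W_0+U_1-\rho_1b_1}{\rho_0+\rho_1}\Big\}.$$

Consequently $L_n=\ell(W_0,V',U_1,U_2)+o_P(1)$, with

$$\ell=\exp\sum_{i=1}^2\big(b_i^TU_i-\tfrac12\rho_i|b_i|^2\big).$$

In the limit the $U_i$ are independent $N(0,\rho_iI)$ vectors and $E\ell=1$. Since $EL_n=1$, the $L_n$ are uniformly integrable. The events $\mathcal B_j$ all hold with reference probability tending to 1, and hence with ideal probability tending to 1. By Lemma 4 it suffices to study the ideal law.

After shuffling, its density with respect to $Q^k$ is $E(L_n\mid\mathcal U)$, where $\mathcal U$ is the unordered sample. Approximate $L_n$ in $L^1$ by a truncation of $\ell$, and integrate out $(W_0,V')$. This leaves a bounded continuous function $\Phi(U_1,U_2)$. Let $\bar\Phi(U_1+U_2)$ be its conditional expectation given the sum in the normal limit, and put $\Phi_0=\Phi-\bar\Phi$.

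If $(U_1',U_2')$ are the block sums after an independent shuffle, then

$$E\{E(\Phi_0\mid\mathcal U)^2\}=E\{\Phi_0(U_1,U_2)\Phi_0(U_1',U_2')\}.$$

The two first blocks share $k_1^2/k+o_P(n)$ indices. By the central limit theorem, the two pairs are therefore conditionally independent in the limit, given their common sum. So the last display tends to zero.

Removing the truncation, we find that $\varepsilon_n(h)$ tends to the distance between $N(0,\rho I)$ and the law of $U_1+U_2$ under the normal law tilted by $\ell$. This limit does not involve $h$.

Under the tilted law, the vectors $W_i=U_i-\rho_ib_i$ are $N(0,\rho_iI)$, and $W_0,W_1,W_2,V'$ are independent. As $\gamma\to0$, we have $\Lambda^T(J+\gamma I)^{-1}\Lambda\to I_r$. Thus the centered normal vector $U_1+U_2$ converges in law to $\sqrt\rho\,V'+\rho DW$, with $W$ standard normal and independent of $V'$. The limiting covariance is

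$$\rho\{(I-\rho DD^T)_++\rho DD^T\}=\rho\operatorname{diag}\{\max(1,\rho\lambda_j)\}.$$

It is nonsingular, so the distances converge to $\Psi(\rho)$. □

PROOF OF THEOREM 3. Divide time into epochs with endpoints $\nu_i=\lfloor e^{\sqrt i}\rfloor$, ignoring finitely many initial ones. Epoch $i$ has length $n\sim\nu_i/(2\sqrt i)$. In it apply the rule of Theorem 1 with $k=\lfloor\rho n\rfloor$ and $n_0=n-k-\lceil3n^{2/3}\rceil$, but train on extra runs.

Specifically, make $\lfloor\sqrt n\rfloor$ runs at the current RM setting, and as many at each of the $d$ settings obtained by adding $n^{-1/16}$ to one coordinate. Use $l=\lceil n^{1/100}\rceil$. Since $\nu_{i+1}/\nu_i\to1$, the selected runs have density ρ. Summing over epochs gives the stated count of extra runs.

Work first with the altered settings of Lemma 1. Over an epoch they satisfy $E\max_j|u_j|^2\le C/n$. Call a variable *small* if, for some $a>0$, it is $O(n^{-a})$ outside an event of probability $O(n^{-a})$.

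Except with probability $O(n^{-7/8})$, every training setting is within $2n^{-1/16}$ of θ. The weights $a_j$ are now nonrandom, with $\sum|a_j|=O(n^{1/16})$ and $\sum|a_j|^2=O(n^{-3/8})$. On that event, in the notation of Lemma 2,

$$\Big\|\sum a_j\varrho_{X_j}\Big\|=O(n^{-\kappa/16}),\qquad E\sum_U\{|e(U)|+|\hat p(U)-P(U)|\}=O(n^{-1/16}),$$

and $E|\hat A-A|=O(n^{-\kappa/16}+n^{-3/16})$. By (8), C1 and C4, the quantities $|\hat A-A|$, $\|\hat T-T\|$ and $\|\varphi_n-\varphi\|$ are small.

The conditional bias of each term of $\hat J$ is $O(\|\hat T-T\|+l^2|u_j|)$, and the martingale part has $L^2$ norm $O(l^2/\sqrt n)$. So $|\hat J-J|$ is small. The bounds displayed in Lemma 3 then show that (10) and (11), divided by $\sqrt n$, are small.

In place of Strassen's theorem we use Yurinskii's (1977) coupling. In fixed dimension, a normalized sum of $n$ centered i.i.d. vectors with third absolute moment $\mu_3$ can be coupled with a normal vector of the same covariance so that they differ by more than $3\epsilon$ with probability $O(b(1+|\log b|))$, where $b=\mu_3n^{-1/2}\epsilon^{-3}$. Apply this to the $\varphi_n(Z_j')$, with $\mu_3=O(n^{1/50})$ and $\epsilon=n^{-1/10}$.

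Lemma 3 therefore holds for $h=0$ with $\eta=n^{-a}$, for some $0<a\le1/20$. Also $\pi_n\le C/K^2=C\eta$. The proofs of Lemmas 4 and 5 and of (18) are unchanged, since $|\hat T|\le Cn^{1/50}$.

The variable $\zeta_0$ is now a randomized function of the $Z_j'$ alone, so it is independent of earlier epochs. Under the ideal law, the selected responses depend on the preliminary data only through $\zeta_0$. They are thus independent of all earlier selections. Since Lemma 4 compares joint laws, replacing the selections of this epoch by an independent sample from $P^k$ changes their joint law with the earlier selections by at most $Cn^{-a/2}$.

These errors are summable over epochs, and the triangle inequality proves the theorem for the altered settings. Those agree with the original settings outside an event of arbitrarily small probability, which completes the proof. □

We return to conditional quantiles. Suppose the responses are real and $P$ has a continuous distribution function $F$ with $p$-quantile $\xi_p$. Let $F_k^*$ and $Z_{(j)}^*$ be the empirical distribution function and order statistics of the selected responses. Theorem 1 and the corresponding facts for independent samples give the following.

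**THEOREM 4.** *Under the conditions of Theorem 1:*

(i) *uniformly in $0<p<1$ and $1\le i<j\le k$,*

$$\Pr\{Z_{(i)}^*\le\xi_p<Z_{(j)}^*\}=\Pr\{i\le\operatorname{Bin}(k,p)<j\}+o(1);$$

(ii) *$\sqrt k\sup_z|F_k^*(z)-F(z)|$ converges in law to the Kolmogorov distribution;*

(iii) *if $F'(\xi_p)>0$, then*

$$\sqrt n\,(Z^*_{(\lceil kp\rceil)}-\xi_p)\Rightarrow N\Big(0,\frac{p(1-p)}{\rho F'(\xi_p)^2}\Big).$$

Part (i) includes extreme quantiles. Neither (i) nor (ii) involves a bias correction or a variance estimate.

## 3. Concluding remarks.

1. The following calculation indicates why one cannot simply lengthen Mukerjee's window. In the classical model with $\rho_*<1$, there is a bounded Φ with $P\Phi=P(z\Phi)=0\ne P(s\Phi)$. Over the last $k\sim\rho n$ runs,
$$k^{-1/2}\sum\Phi(Z_i)=k^{-1/2}\sum\Phi(Z_i')+P(s\Phi)\,k^{-1/2}\sum u_i+o_P(1).$$
The usual linearization of (1) makes the second term a nondegenerate weighted sum of the $Z_i'$, uncorrelated with the first. The limiting variance then exceeds $P\Phi^2$, whatever the gain.

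2. For centered Φ, the information bound for estimating $P\Phi$ is $\|D^*\Phi\|^2/n$. The mean of $k$ observations from $P$ has variance $\|\Phi\|^2/k$. Thus $\rho_*$ is the worst relative efficiency over all such means, capped at 1. Theorem 1 shows that this obstruction is the only one, even for tests that use the whole ordered sample. For one functional chosen in advance, an estimator using all the runs can be more precise than the selected sample.

3. The threshold can be learned from the data: the operator norm of $\hat D$ converges in probability to $\rho_*^{-1/2}$.

4. Condition C3 requires finite Fisher information in the setting and no smoothness in the response. It is different from Mukerjee's condition, which concerns smoothness near one quantile. Theorems 1 and 2 are local asymptotic statements, and no uniformity over all models is claimed. An undisturbed RM process reveals the score only at a logarithmic rate, which is why Theorem 3 uses extra runs.

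5. Theorem 2(ii) uses a final shuffle. For $\rho\ge\rho_*$ we have not determined the smallest error among on-line rules that preserve the order of the responses.
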